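# A Short Proof of the Benefit of Train-Validation Split in Meta-Learning with Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning algorithms usually adapt to a task on one part of its data and update the shared initialization on the other part. Zuo, Chen, Yao, Cao and Gu (2023) proved that this split matters when first-order MAML trains a two-layer convolutional network on noisy data. The training loss becomes small with or without the split, but the test loss becomes small only with it. We give a short, self-contained proof of their result. We measure time by accumulated loss derivatives, so that one scalar inequality controls the whole trajectory of both methods. A pigeonhole argument then shows that the shared feature is learned, with no need to compare the losses of different examples. The proof covers a range of parameters that includes the original ones, uses fewer assumptions, and gives a smaller test loss bound.

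## 1 Introduction

Gradient-based meta-learning looks for an initialization from which a few gradient steps solve a new task (Finn et al., 2017). An inner loop adapts the initialization to each observed task, and an outer loop updates it using the adapted weights. The *train-train* method runs both loops on the same examples. The *train-validation* method runs them on disjoint sets.

For linear models the two methods were compared by Bai et al. (2021) and Saunshi et al. (2021). Zuo et al. (2023) separated them for a two-layer convolutional neural network (CNN) trained by first-order MAML (FOMAML). Their explanation is that the inner loop amplifies the patches it sees. Without a split, it amplifies the noise on which the outer loop is evaluated. With a split, the outer loop sees only the amplified feature.

Their proof is much longer than this explanation. It divides each method into two phases and carries eleven auxiliary hypotheses and claims, which are verified afterwards. It also shows that all validation examples of a class have comparable loss derivatives. We know of no other proof, which leads to the question:

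> *How much of the training dynamics must be controlled in order to separate the two methods?*

It turns out to be enough to control the accumulated loss derivative of each example, which we call its *clock*. Our contributions are the following.

1. We show that the clocks sum to $\mathcal O(\log d)$ under either method. This single estimate gives both training loss bounds and bounds the accumulated interference between noise vectors.

2. For the train-train method, we show that the inner loop accelerates noise memorization throughout training. The clocks therefore stay too small for the feature to be learned.

3. For the train-validation method, we follow only one validation example per class, chosen to have a small clock. If the feature were not learned, the noise of this example could not be memorized either. Its loss would then stay large, and so would its clock.

4. We remove the assumptions of balanced labels and of nearly orthogonal task-specific features. At the original parameters, the test loss bound for $K$ tasks improves from $\mathcal O(\exp(-K^{1/5}))$ to $\exp(-\Omega(K))$.

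**Notation.** Let $[k]=\{1,\dots,k\}$, $a_+=\max\{a,0\}$ and $L=\log d$. Asymptotic notation refers to $d\to\infty$, and $d$ is always sufficiently large. A tilde, as in $\widetilde{\mathcal O}$, hides powers of $L$. We write $a\ll b$ if $a/b=\mathcal O(L^{-p})$ for some constant $p>0$.

## 2 Additional Related Work

**Feature learning in two-layer networks.** Cao et al. (2022) studied the two-patch data model in supervised learning through a two-stage analysis. Bounds on ratios of loss derivatives are a central tool of Chatterji & Long (2021), Frei et al. (2022) and Kou et al. (2023), and our pigeonhole argument replaces such a bound. Xiang & Chakraborty (2026) use a time-rescaling potential to study filter alignment under gradient flow. None of these works has an inner loop.

**Sums of loss derivatives.** Bounding the total size of the updates by the progress along a separating direction is the perceptron argument of Novikoff (1962). Ji & Telgarsky (2020) use a version of it for networks with the logistic loss, and George et al. (2023) count updates under the hinge loss.

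**Ideas taken from the original proof.** Zuo et al. (2023) also sum loss derivatives in their second phase (their Eqs. (E.30) and (F.26)–(F.29)). We borrow three more of their ideas: inner-loop amplification (their Lemmas 6.1 and 6.2), the halting of memorization by one large inner step (Lemma E.8), and the domination of task-specific features by the shared one (Lemma F.1). We prove everything we need, using only standard Gaussian, chi-square and Hoeffding tail bounds.

## 3 Problem Setup

We use the model of Zuo et al. (2023).

**Definition 3.1** (Tasks). Fix $\nu\in\mathbb R^d$ and a dictionary $z_1,\dots,z_M$ of vectors orthogonal to $\nu$. A task is a vector $\nu+z$, with $z$ drawn at random from the dictionary.

**Definition 3.2** (Data). An example $(x,y)$ of the task $\nu+z$ has a uniform label $y\in\{\pm1\}$. The two patches $x^{(1)},x^{(2)}$ of its input are $y(\nu+z)$ and $\xi$, in random order. The noise $\xi\sim\mathcal N(0,\sigma_\xi^2(I-P))$ is drawn independently, where $P$ projects onto $\mathrm{span}\{\nu,z_1,\dots,z_M\}$.

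We observe $K$ independent tasks with $n$ examples each. A single index $i$ runs over all $Kn$ examples. Example $i$ has label $y_i$, task vector $\mu_i$ and noise $\xi_i$.

The network is $f=F_{+1}-F_{-1}$, where
$$F_j(W,x)=\sum_{r=1}^m\sum_{p=1}^2\sigma(\langle w_{j,r},x^{(p)}\rangle).$$
The activation is the Huberized ReLU (Chatterji et al., 2021): $\sigma(a)=a_+^2$ for $a\le 1/2$, and $\sigma(a)=a-1/4$ otherwise. Let $\ell(a)=\log(1+e^{-a})$, and let $\mathcal L(W,\mathcal I)$ be the average of $\ell(y_if(W,x_i))$ over $i\in\mathcal I$. The test loss is $\mathcal L_{\rm test}(W)=\mathbb E\,\ell(yf(W,x))$ for a fresh example of a fresh task.

Task $k$ has a set $\mathcal I_k^{\rm in}$ of *support* examples and a set $\mathcal I_k^{\rm out}$ of *query* examples.

**Train-train:** both sets consist of all $n$ examples of the task.

**Train-validation:** the first $n_1$ examples are support examples and the others are query examples, where $1\le n_1<n$.

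Let $\widetilde W_k(W)$ be the result of $J$ gradient steps of size $\gamma$ on $\mathcal L(\cdot,\mathcal I_k^{\rm in})$, started at $W$. For either method, the training loss and the FOMAML update are
$$\widehat{\mathcal L}(W)=\frac1K\sum_{k=1}^K\mathcal L(\widetilde W_k(W),\mathcal I_k^{\rm out}),\qquad W^{(t+1)}=W^{(t)}-\frac\eta K\sum_{k=1}^K\nabla_W\mathcal L(W,\mathcal I_k^{\rm out})\Big|_{W=\widetilde W_k(W^{(t)})}.$$
The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, and we run $T$ outer steps.

## 4 Main Results

Put $\rho=\sigma_\xi^2d$. The first condition fixes the scales and follows from Conditions 4.1–4.3 of Zuo et al. (2023).

**Condition 4.1.** We have $\|\nu\|_2=1$, $\max_l\|z_l\|_2\le\frac32\sigma_s\sqrt d$, $M\le d/2$, $\sigma_0=d^{-1/2}$ and $T=d^{\Theta(1)}$. The positive integers $n$ and $J$ are fixed. Each of $\rho$, $1/(\sigma_s^2d)$, $K$, $m$, $\gamma$ and $1/\eta$ is $\Theta(L^p)$ for its own constant $p>0$.

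The next two conditions relate the exponents. The first concerns the train-train method and the second concerns the train-validation method.

**Condition 4.2.** For some $q\in[J]$,
$$\sqrt m\,L\ll\gamma\rho,\qquad \eta\rho(\gamma\rho)^q\ll K,\qquad K(\gamma^J+L\sqrt\rho)\ll\rho(\gamma\rho)^q.$$

**Condition 4.3.**
$$m\gamma\ll L,\qquad \eta\gamma^J\ll1,\qquad \rho\ll K\min\{\gamma^J,L\}.$$

**Theorem 4.4.** *Assume Conditions 4.1 and 4.2. With probability at least $1-(Kn)^{-10}$, the train-train method satisfies*

1. $\min_{t\in[T]}\widehat{\mathcal L}(W^{(t)})=\mathcal O\big(L/(\eta T)\big)=\mathcal O(1/\mathrm{poly}(d))$;
2. $\min_{t\in[T]}\mathcal L_{\rm test}(W^{(t)})\ge\log2-o(1)$.

**Theorem 4.5.** *Assume Conditions 4.1 and 4.3, and let $R=\min\{KL/\rho,\,L/m\}$. With probability at least $1-(Kn)^{-10}$, the train-validation method satisfies*

1. $\min_{t\in[T]}\widehat{\mathcal L}(W^{(t)})=\mathcal O\big(L/(\eta T)\big)=\mathcal O(1/\mathrm{poly}(d))$;
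2. $\mathcal L_{\rm test}(W^{(T)})\le\exp(-\Omega(R))$, *which is $\mathcal O(\exp(-K^c))$ for some constant $c>0$.*

**Comparison with Zuo et al. (2023).** These statements contain their Theorems 4.4 and 4.5. Their main text writes "polylog" for the parameters, and their Condition D.1 fixes the values for which the theorems are proved:
$$\rho=L,\quad \sigma_s^2d=L^{-0.8},\quad K=L^{0.5},\quad m=L^{0.2},\quad \gamma=L^{0.4},\quad \eta=L^{-5},\quad J=5.\tag{4.1}$$
(The step size is printed there as $1/\log(d)^{-5}$. We read it as $L^{-5}$, in line with their Condition 4.3. Any smaller power is also covered.)

With $q=2$, Condition 4.2 reads $L^{1.1}\ll L^{1.4}$, $L^{-1.2}\ll L^{0.5}$ and $L^{2.5}\ll L^{3.8}$. Condition 4.3 reads $L^{0.6}\ll L$, $L^{-3}\ll1$ and $L\ll L^{1.5}$. So both theorems apply, with $R=K$. Some restriction on the exponents is necessary, as Remark D.2 shows.

Their Condition D.1 also assumes that both labels occur in both parts of every task. Our proof works with independent labels and also conditionally on that assumption.

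## 5 Overview of Proof Techniques

Let $W^{(t,\tau)}$ be the weights after $t$ outer steps followed by $\tau\le J$ inner steps on one task. In a quantity attached to example $i$, the task is that of $i$. Other statements hold for every task. Define
$$\Lambda_j=\max_r j\langle w_{j,r},\nu\rangle,\qquad \Xi_i=\max_r\langle w_{y_i,r},\xi_i\rangle,\qquad g_i=-\ell'(y_if(W,x_i))=\frac1{1+e^{y_if(W,x_i)}}.$$
Superscripts $(t)$ and $(t,\tau)$ indicate the weights at which these are evaluated.

Let $N\in[K,Kn]$ be the total number of query examples. Put $c_i^{(t)}=\eta g_i^{(t,J)}/N$ if $i$ is a query example, and $c_i^{(t)}=0$ otherwise. The *clock* of example $i$ and the *total clock* are
$$S_i^{(t)}=\sum_{s<t}c_i^{(s)},\qquad S^{(t)}=\sum_iS_i^{(t)}.$$
An outer step advances the total clock by at most $\eta$. Our upper bounds on clocks rest on the following inequality.

**Lemma 5.1.** *Let $X_0\le\dots\le X_{t_1}$, let $0<a\le b$, and put $\mathcal T=\{t<t_1:a\le X_t\le b\}$. Suppose that $X_{t+1}\ge X_t+s_t\min\{X_t,1\}$ with $s_t\in[0,1]$ for every $t\in\mathcal T$. Then*
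$$\sum_{t\in\mathcal T}s_t\le1+b+2\log(b/a).$$

*Proof.* Let $t\in\mathcal T$. If $X_t\ge1$, then $X_{t+1}-X_t\ge s_t$. Otherwise $2\log(X_{t+1}/X_t)\ge2\log(1+s_t)\ge s_t$. In both cases $X+2\log X$ increases by at least $s_t$. The set $\mathcal T$ is an interval. Telescope over all its elements but the last, and bound the last $s_t$ by $1$. $\square$

All lemmas below assume Condition 4.1 and hold deterministically on the event of Lemma A.1. The next two apply to both methods and are proved in Appendix B.

**Lemma 5.2.** *The total clock satisfies $S^{(T)}=\mathcal O(L)$.*

**Lemma 5.3.** *For every $t\le T$,*
$$\log2-2m\max_j\Lambda_j^{(t)}-\widetilde{\mathcal O}(d^{-1/2})\le\mathcal L_{\rm test}(W^{(t)})\le\exp\Big(1-\tfrac12\min_j\Lambda_j^{(t)}\Big)+\widetilde{\mathcal O}(d^{-1}).$$

It remains to estimate $\Lambda_j$, and this is where the methods differ. The next two lemmas are proved in Appendices C and D.

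**Lemma 5.4.** *Under Condition 4.2, the train-train method has $\Lambda_j^{(t)}\le d^{-1/2+o(1)}$ for $j=\pm1$ and all $t\le T$.*

**Lemma 5.5.** *Under Condition 4.3, the train-validation method has $\Lambda_j^{(T)}=\Omega(R)$ for $j=\pm1$.*

*Proof of Theorems 4.4 and 4.5.* By Lemma 5.2, at some $t\in[T-1]$ the average of $g_i^{(t,J)}$ over the query examples is $\mathcal O(L/(\eta T))$. This is $o(1/N)$, so each term is at most $1/2$. The loss of an example equals $-\log(1-g_i)$, which is at most $2g_i$ when $g_i\le1/2$. This proves part 1 of both theorems.

Part 2 of Theorem 4.4 follows from Lemmas 5.3 and 5.4. Part 2 of Theorem 4.5 follows from Lemmas 5.3 and 5.5, where the term $\widetilde{\mathcal O}(d^{-1})$ is absorbed because $R\le L/m=o(L)$. Finally, Condition 4.3 gives $R\gg1$, so $R\gg K^c$ for a small constant $c>0$. $\square$

## 6 Conclusion and Future Work

The separation between the two methods follows from bounds on accumulated loss derivatives, each obtained from the same scalar inequality. The argument relies on the fact that every gradient step increases the correlation of each filter with the shared feature. Label noise or the second-order terms of full MAML can break this monotonicity, and it would be interesting to find a substitute for it in those settings.

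## A Preliminary Calculations

We use the abbreviations
$$\lambda=\log L,\qquad \varepsilon=\max_l\|z_l\|_2\ll1,\qquad \kappa=\lambda\rho\sigma_0,\qquad D=(5\lambda\gamma)^J,\qquad H=2+2\log T=\Theta(L).$$
Factors of $\lambda$ are harmless, since $a\ll b$ implies $\lambda^pa=o(b)$ for every fixed $p$. The activation satisfies
$$\sigma'(a)=\min\{2a_+,1\},\qquad (a-\tfrac14)_+\le\sigma(a)\le\min\{a_+,a_+^2\}.$$
Let $G_j$ be the set of query examples with label $j$ whose task also has a support example with label $j$.

**Lemma A.1.** *With probability at least $1-(Kn)^{-10}$, the following hold for all $j,r,l,i$ and all $i'\ne i$.*

1. *$\rho/4\le\|\xi_i\|_2^2\le2\rho$, $\ |\langle\xi_i,\xi_{i'}\rangle|\le\kappa$ and $\|w_{j,r}^{(0)}\|_2\le2$.*
2. *$|\langle w_{j,r}^{(0)},v\rangle|\le\lambda\sigma_0\|v\|_2$ for $v\in\{\nu,\ \mu_i-\nu,\ \xi_i\}$, and $|\langle w_{j,r}^{(0)},z_l\rangle|\le L\sigma_0$.*
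3. *$\Lambda_j^{(0)}\ge\sigma_0$ and $\Xi_i^{(0)}\ge\sigma_0\sqrt\rho$.*
4. *$|G_j|\ge K/8$.*

*Proof.* The rank of $I-P$ lies between $d/2-1$ and $d$. By chi-square concentration, each norm bound fails with probability $e^{-\Omega(d)}$.

Given one of its two vectors, each inner product is a centered Gaussian. When the norm bounds hold, the thresholds in items 1 and 2 are at least $\lambda/2$ standard deviations, so each is exceeded with probability $e^{-\Omega(\lambda^2)}$. For the vectors $z_l$ the threshold is at least $L$ standard deviations, and their total failure probability is at most $4mMe^{-L^2/2}$.

A bound in item 3 holds as soon as one of $m$ independent Gaussians exceeds two standard deviations. It therefore fails with probability $e^{-\Omega(m)}$.

A task contributes to $G_j$ if its first and last examples have label $j$, which has probability at least $1/4$. By Hoeffding's inequality, item 4 fails with probability $e^{-\Omega(K)}$. Under the balanced-label assumption it holds surely.

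Apart from the bounds for the $z_l$, there are polylogarithmically many events. The total failure probability is thus smaller than every power of $1/L$. $\square$

Every step of either loop has the form
$$w_{j,r}\leftarrow w_{j,r}+j\sum_ic_i\Big[\sigma'(y_i\langle\widetilde w_{j,r},\mu_i\rangle)\,\mu_i+y_i\,\sigma'(\langle\widetilde w_{j,r},\xi_i\rangle)\,\xi_i\Big].\tag{A.1}$$

- In an inner step on task $k$, we have $\widetilde w=w$. The coefficients are $c_i=\gamma g_i/|\mathcal I_k^{\rm in}|$ on $\mathcal I_k^{\rm in}$ and zero elsewhere, so $\sum_ic_i\le\gamma$.
- In outer step $t$, we have $c_i=c_i^{(t)}$, and $\widetilde w=w^{(t,J)}$ is adapted to the task of $i$.

Let $\Delta$ denote the change in one step, and let $z$ be any dictionary vector. Since the noise is orthogonal to all features, (A.1) gives
$$\Delta\,j\langle w_{j,r},\nu\rangle=\sum_ic_i\,\sigma'(y_i\langle\widetilde w_{j,r},\mu_i\rangle),\qquad |\Delta\langle w_{j,r},z\rangle|\le\varepsilon^2\,\Delta\,j\langle w_{j,r},\nu\rangle,\tag{A.2}$$
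$$\Big|\Delta\langle w_{j,r},\xi_i\rangle-jy_ic_i\|\xi_i\|_2^2\,\sigma'(\langle\widetilde w_{j,r},\xi_i\rangle)\Big|\le\kappa\sum_{i'}c_{i'}.\tag{A.3}$$

## B Preliminary Lemmas

Everything in this section holds for both methods.

**Lemma B.1** (Features). *Let $z$ be a dictionary vector. The following hold along both loops.*

1. *No step decreases $j\langle w_{j,r},\nu\rangle$ or $j\langle w_{j,r},\nu+z\rangle$. In particular, $\Lambda_j\ge\sigma_0$.*
2. *$|\langle w_{j,r},\mu_i-\nu\rangle|\le\Lambda_j/2$ and $|\langle w_{j,r},z\rangle|\le\Lambda_j/2+L\sigma_0$.*
3. *$\Lambda_j^{(t,\tau)}\le D\Lambda_j^{(t)}$ and $\Lambda_j^{(t)}\le\lambda\sigma_0\exp(4\lambda DS^{(t)})$.*

*Proof.* Item 1 follows from (A.2). Summing (A.2) over all preceding steps gives
$$|\langle w_{j,r}-w_{j,r}^{(0)},z\rangle|\le\varepsilon^2(\Lambda_j+\lambda\sigma_0)\le\Lambda_j/4.$$
Together with Lemma A.1(2) and $\lambda\varepsilon\sigma_0\le\Lambda_j/4$, this gives item 2.

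Next, $-\lambda\sigma_0\le j\langle w_{j,r},\nu\rangle\le\Lambda_j$, so $|\langle w_{j,r},\mu_i\rangle|\le2\lambda\Lambda_j$. By (A.2), an inner step multiplies $\Lambda_j$ by at most $1+4\lambda\gamma\le5\lambda\gamma$. Hence outer step $t$ multiplies it by at most $1+4\lambda D(S^{(t+1)}-S^{(t)})$. This gives item 3. $\square$

Interference between noise vectors can decrease $\Xi_i^{(t)}$. Adding a multiple of the total clock restores monotonicity, so we define
$$u_i^{(t)}=\Xi_i^{(t)}+\kappa S^{(t)}.$$

**Lemma B.2** (Noise). *If filter $r$ attains $\Xi_i^{(t)}$, then*
$$\tfrac\rho4\,c_i^{(t)}\sigma'(\langle w_{y_i,r}^{(t,J)},\xi_i\rangle)\le u_i^{(t+1)}-u_i^{(t)}\le2\rho\,c_i^{(t)}\sigma'(\Xi_i^{(t,J)})+2\kappa(S^{(t+1)}-S^{(t)}).\tag{B.1}$$
*Moreover, $u_i^{(t)}\ge\sigma_0\sqrt\rho$, so that $\kappa=o(\rho u_i^{(t)})$, and*
$$\Xi_i^{(t,\tau)}\le(6\gamma\rho)^\tau u_i^{(t)}.\tag{B.2}$$

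*Proof.* Apply (A.3) to filter $r$ for the lower bound in (B.1), and to every filter for the upper bound. It follows that $u_i^{(t)}\ge u_i^{(0)}\ge\sigma_0\sqrt\rho$. If $\Xi_i^{(t,\tau)}\le v$ for some $v\ge u_i^{(t)}$, then (A.3) gives $\Xi_i^{(t,\tau+1)}\le v+4\gamma\rho v+\gamma\kappa\le6\gamma\rho v$. This proves (B.2). $\square$

**Lemma B.3** (Margins). *The following hold at every $W^{(t,\tau)}$.*

1. *Suppose that $S^{(t)}\le L^2$. If some filter $w_{y_i,r}$ has inner product at least $a$ with a patch of $x_i$, then $g_i\le e^{1-a}$.*
2. *$y_if(W,x_i)\le m\sigma(\frac32\Lambda_{y_i})+m\sigma(\Xi_i)$. In particular, $g_i\ge1/9$ if $\max\{2\Lambda_{y_i},\Xi_i\}\le m^{-1/2}$.*

*Proof.* Consider a filter of the wrong class $-y_i$. Its inner product with $y_i\mu_i$ never increases, by Lemma B.1(1). Its inner product with $\xi_i$ has increased by at most $\kappa(L^2+J\gamma)$, by (A.3). Both are therefore at most $\widetilde{\mathcal O}(d^{-1/2})$, and $F_{-y_i}=o(1)$. Since $F_{y_i}\ge a-1/4$, item 1 follows.

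Item 2 follows from $y_if\le F_{y_i}$ and Lemma B.1(2). In the special case the margin is at most $2$, and $1+e^2<9$. $\square$

*Proof of Lemma 5.2.* Fix $j$ and $t$, and let filter $r$ attain $\Lambda_j^{(t)}$. For $y_i=j$, put $a_{i,\tau}=j\langle w_{j,r}^{(t,\tau)},\mu_i\rangle$. Lemma B.1 gives $a_{i,J}\ge a_{i,0}\ge\Lambda_j^{(t)}/2$. By (A.2),
$$\Lambda_j^{(t+1)}-\Lambda_j^{(t)}\ge\sum_{i:y_i=j}c_i^{(t)}\sigma'(a_{i,J})\ge\min\{\Lambda_j^{(t)},1\}\sum_{i:y_i=j}c_i^{(t)}.\tag{B.3}$$

Let $T'$ be the largest $t\le T$ with $S^{(t)}\le L^2$, and consider the contribution of class $j$ to $S^{(T')}$. The steps with $\Lambda_j^{(t)}\le H$ contribute $\mathcal O(L)$, by (B.3) and Lemma 5.1 on $[\sigma_0,H]$. At every other step, Lemma B.3(1) gives $g_i^{(t,J)}\le e^{1-H/2}=1/T$, so these steps contribute at most $\eta$ in total.

Thus $S^{(T')}=\mathcal O(L)$. One more step could not take the total clock above $L^2$, so $T'=T$. $\square$

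*Proof of Lemma 5.3.* By (A.1) and Lemma 5.2, every filter has norm $\widetilde{\mathcal O}(1)$. Take a fresh example with patches $y(\nu+z)$ and $\xi$. Then
$$\mathbb E\,\sigma(\langle w_{j,r},\xi\rangle)\le\sigma_\xi^2\|w_{j,r}\|_2^2=\widetilde{\mathcal O}(d^{-1}).$$
Lemmas A.1(2) and B.1(1) also give $\langle w_{-y,r},y(\nu+z)\rangle\le2L\sigma_0$. Hence $\mathbb E|yf-\phi|=\widetilde{\mathcal O}(d^{-1})$, where $\phi=\sum_r\sigma(y\langle w_{y,r},\nu+z\rangle)\ge0$. By Lemma B.1(2),
$$\Lambda_y/2-1\le\phi\le m(2\Lambda_y+L\sigma_0).$$
The claim follows because $\ell$ is $1$-Lipschitz and $\log2-\phi\le\ell(\phi)\le e^{-\phi}$. $\square$

## C Train-Train Method

We show that the inner loop speeds up memorization by a factor $A$, which keeps the total clock below a budget $B$.

*Proof of Lemma 5.4.* Put
$$A=\frac14\Big(\frac{\gamma\rho}{20n}\Big)^q,\qquad B=\frac{\lambda KL}{\rho A}.$$
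The last two inequalities of Condition 4.2 give
$$\eta\rho A\le K,\qquad \lambda DB=o(L),\qquad 2\kappa B\le\sigma_0\sqrt\rho.\tag{C.1}$$
Let $T'$ be the largest $t\le T$ with $S^{(t)}\le B$. By Lemma B.1(3),
$$\Lambda_j^{(t,\tau)}\le d^{-1/2+o(1)}\qquad\text{for all }t\le T'.\tag{C.2}$$
It therefore suffices to show that $T'=T$. Fix an example $i$ and put $X_t=Au_i^{(t)}$.

**The inner loop amplifies the noise.** Let $t\le T'$, let filter $r$ attain $\Xi_i^{(t)}$, and put $b_\tau=\langle w_{y_i,r}^{(t,\tau)},\xi_i\rangle$. We claim that
$$X_t\le2H\quad\Longrightarrow\quad b_J\ge X_t.\tag{C.3}$$
By (C.1), $b_0\ge u_i^{(t)}-\kappa B\ge u_i^{(t)}/2$, so $\kappa=o(\rho b_0)$. For $\tau<q$, (B.2) and the first inequality of Condition 4.2 give
$$b_\tau\le\Xi_i^{(t,\tau)}\le(6\gamma\rho)^{q-1}\,\frac{2H}A=\mathcal O\Big(\frac L{\gamma\rho}\Big)\ll m^{-1/2}.$$
By (C.2) and Lemma B.3(2), we then have $g_i^{(t,\tau)}\ge1/9$. So (A.3) gives, successively for $\tau=0,\dots,q-1$,
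$$b_{\tau+1}\ge b_\tau+\frac\gamma{9n}\cdot\frac\rho4\cdot2b_\tau-\gamma\kappa\ge\frac{\gamma\rho}{20n}\,b_\tau\ge b_0.$$
Hence $b_q\ge4Ab_0\ge2X_t$. By (A.3), the remaining inner steps lose at most $J\gamma\kappa=o(X_t)$. This proves (C.3).

**The amplification lasts until $T'$.** We show by induction that $X_t\le2H$ for all $t\le T'$. Initially $X_0=o(1)$. Suppose that the bound holds before time $t$, and let $t_0<t$ be the last time with $X_{t_0}\le H$. For $t_0<s<t$, (C.3) and Lemma B.3(1) give $g_i^{(s,J)}\le1/T$. Therefore $\sum_{t_0\le s<t}c_i^{(s)}\le2\eta/K$. By (B.1), (C.1) and $A\kappa B=\widetilde{\mathcal O}(d^{-1/2})$,
$$X_t\le H+4\rho A\eta/K+2A\kappa B\le H+5\le2H.$$

**The clocks stay small.** Now (B.1) and (C.3) give, for every $t<T'$,
$$X_{t+1}\ge X_t+s_t\min\{X_t,1\},\qquad s_t=\rho Ac_i^{(t)}/4\le1.$$
Lemma 5.1 on $[\sigma_0,2H]$ yields $S_i^{(T')}=\mathcal O(L/(\rho A))$. Summing over $i$ gives $S^{(T')}=\mathcal O(B/\lambda)=o(B)$. Also $\eta=o(B)$ by (C.1), so one more step could not exceed the budget. Hence $T'=T$. $\square$

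## D Train-Validation Method

Fix a constant $\delta\in(0,1/200]$ with $T\ge d^{3\delta}$. We first show that a single query example with a small clock forces the feature to be learned. The factor $E$ below bounds the amplification of its noise by the inner loop, and equals $1$ for the train-validation method.

**Lemma D.1.** *Consider either method, and assume $m\gamma\ll L$. Let $i$ be a query example, and let $1\le E\le\widetilde{\mathcal O}(1)$ satisfy $\Xi_i^{(t,J)}\le Eu_i^{(t)}+J\gamma\kappa$ for all $t<T$. If $\rho ES_i^{(T)}\le L/16$, then $\Lambda_{y_i}^{(T)}>\delta L/m$.*

*Proof.* Put $v_t=u_i^{(t)}+J\gamma\kappa$. By (B.1),
$$v_{t+1}\le(1+4\rho Ec_i^{(t)})\,v_t+2\kappa(S^{(t+1)}-S^{(t)}).$$
Iterating and using Lemma 5.2, we find for all $t<T$ that
$$\Xi_i^{(t,J)}\le Ev_t\le E(v_0+2\kappa S^{(T)})\,e^{L/4}=\widetilde{\mathcal O}(d^{-1/4}).$$

Suppose that $\Lambda_{y_i}^{(T)}\le\delta L/m$. By (A.2), the inner loop adds at most $J\gamma$ to $\Lambda_{y_i}$. So for every $t<T$, Lemma B.3(2) bounds the adapted margin of example $i$ by
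$$\tfrac32(\delta L+mJ\gamma)+o(1)\le2\delta L.$$
Thus $g_i^{(t,J)}\ge d^{-2\delta}/2$ at every step, and $S_i^{(T)}\ge\eta d^{\delta}/(2N)$. This contradicts Lemma 5.2. $\square$

*Proof of Lemma 5.5.* Fix $j$ and suppose that $\Lambda_j^{(T)}\le\delta R$. We will find an example in $G_j$ to which Lemma D.1 applies. Put
$$A'=\Big(\frac\gamma{5n}\Big)^J,\qquad \beta=\frac1{2D\sqrt m}.$$

**The inner loop amplifies the feature.** A support example $i'$ has $c_{i'}^{(t)}=0$. So (B.1), (B.2) and Lemma 5.2 give $\Xi_{i'}^{(t,\tau)}\le\widetilde{\mathcal O}(d^{-1/2})$ throughout training.

Consider a step $t<T$ with $\Lambda_j^{(t)}\le\beta$. Lemma B.1(3) gives $2\Lambda_j^{(t,\tau)}\le m^{-1/2}$ for all $\tau$. By Lemma B.3(2), every support example with label $j$ has $g_{i'}^{(t,\tau)}\ge1/9$.

Let $i\in G_j$, and take $a_{i,\tau}$ as in (B.3). By Lemma B.1, $0<a_{i,\tau}\le\frac32\Lambda_j^{(t,\tau)}\le\frac12$. The task of $i$ has a support example with label $j$, and $\|\mu_i\|_2\ge1$. Hence (A.1) gives
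$$a_{i,\tau+1}\ge a_{i,\tau}+\frac\gamma{9n}\cdot2a_{i,\tau}\ge\frac\gamma{5n}\,a_{i,\tau}.$$
It follows that $\sigma'(a_{i,J})=2a_{i,J}\ge A'\Lambda_j^{(t)}$. The first inequality in (B.3) now gives
$$\Lambda_j^{(t+1)}\ge\Lambda_j^{(t)}+A'\Lambda_j^{(t)}\sum_{i\in G_j}c_i^{(t)}\qquad\text{whenever }\Lambda_j^{(t)}\le\beta.\tag{D.1}$$

**Some clock is small.** Apply Lemma 5.1 to $\Lambda_j^{(t)}$ twice. On $[\sigma_0,\beta]$ use (D.1), which is allowed because $A'\eta\le1$. On $[\beta,\delta R]$ use (B.3). Together these give
$$\sum_{i\in G_j}S_i^{(T)}\le\mathcal O(L/\gamma^J)+\delta R+\mathcal O(\lambda)\le(\delta+o(1))\,\frac{KL}\rho,$$
where the last step uses $\rho\ll K\min\{\gamma^J,L\}$. Since $|G_j|\ge K/8$, some $i\in G_j$ has
$$\rho S_i^{(T)}\le(8\delta+o(1))L\le L/16.$$

The inner loop does not use example $i$, so (A.3) gives $\Xi_i^{(t,J)}\le u_i^{(t)}+J\gamma\kappa$. Lemma D.1 with $E=1$ yields $\Lambda_j^{(T)}>\delta L/m\ge\delta R$, a contradiction. $\square$

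*Remark D.2.* Part 2 of Theorem 4.4 is false for arbitrary polylogarithmic parameters. Take the values (4.1), but with $K=L^9$, and run the train-train method. By Lemmas 5.2 and A.1(4), each $G_j$ contains an example with $S_i^{(T)}=\mathcal O(L^{-8})$. By (B.2) we may take $E=(6\gamma\rho)^5=\mathcal O(L^7)$ in Lemma D.1, and then $\rho ES_i^{(T)}=\mathcal O(1)$. So $\Lambda_j^{(T)}>\delta L/m$ for both $j$, and the test loss tends to zero by Lemma 5.3.
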